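# Lipschitzian Asymptotic Pseudocontractions on Convex Subsets of $\mathbb R^d$ Are Uniformly Lipschitzian: The Optimal Exponent and the Radon–Hurwitz Numbers

Claude

*Autonomous unpublished manuscript*

Convergence theorems for asymptotically pseudocontractive mappings usually assume that all iterates have a common Lipschitz constant. We show that on a convex subset of $\mathbb R^d$ this follows from the Lipschitz continuity of the mapping itself. If $T$ is $L$-Lipschitzian, $L\ge1$, then $\operatorname{Lip}(T^n)\le \Gamma L^{r(d)}$ for all $n$, where $\Gamma$ depends only on $d$ and on a bound for the constants of pseudocontractivity. The optimal exponent $r(d)$ is an integer, which we characterize by an extremal problem for matrices. It equals $1,3,7,15$ for $d=1$, $2\le d\le3$, $4\le d\le7$, $8\le d\le15$, respectively. In general it lies between multiples of $\log d$ and $\log^2d$, by the theorems of Hurwitz–Radon and Adams. In infinite dimensions the conclusion fails completely: for each $L\ge 1$ there is a self-mapping of a compact convex subset of $\ell^2$ whose iterates are all pseudocontractive and satisfy $\operatorname{Lip}(T^n)=L^n$.

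## 1. Introduction

Throughout, $H$ is a real Hilbert space, $C$ is a nonempty convex subset of $H$, and $T$ maps $C$ into itself. We write $\operatorname{Lip}(T)$ for the least Lipschitz constant of $T$. The mapping $T$ is called *uniformly Lipschitzian* if

$$\sup_{n\ge1}\operatorname{Lip}(T^n)<\infty. \tag{1}$$

In the next definitions, $\{k_n\}\subset[1,\infty)$ is a sequence tending to $1$. Following Goebel and Kirk [1], $T$ is *asymptotically nonexpansive* if $\operatorname{Lip}(T^n)\le k_n$. It is an *asymptotically $\lambda$-strict pseudocontraction* [2], where $0\le\lambda<1$, if

$$\|T^nx-T^ny\|^2\le k_n\|x-y\|^2+\lambda\|(x-T^nx)-(y-T^ny)\|^2,\quad n\ge1,\ x,y\in C. \tag{2}$$

If a null sequence $e_n$ is added to the right side of (2), one obtains the corresponding class *in the intermediate sense* [3]. The endpoint $\lambda=1$ of (2) gives, after renaming $k_n$, the *asymptotically pseudocontractive* mappings of Schu [4]:

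$$\langle T^nx-T^ny,x-y\rangle\le k_n\|x-y\|^2,\quad n\ge1,\ x,y\in C. \tag{3}$$

In 1991, Schu proved the basic convergence theorem for this class.

**Theorem S** (see [4]). *Let $C$ be bounded and closed, and let $T$ be completely continuous and satisfy (3) with $\sum(k_n-1)<\infty$. Assume that $\operatorname{Lip}(T^n)\le M$ for all $n$, and let $0<\varepsilon\le\alpha_n\le\beta_n\le b<M^{-2}(\sqrt{1+M^2}-1)$. Then, for every $x_1\in C$, the sequence*

$$x_{n+1}=(1-\alpha_n)x_n+\alpha_nT^n\big((1-\beta_n)x_n+\beta_nT^nx_n\big)$$

*converges strongly to a fixed point of $T$.*

Condition (1) has been a standard hypothesis ever since. It appears, for example, in the demiclosedness principle of Zhou [5], in the theorems of Qin, Cho, and Kim [6], and in the viscosity-projection method of Wen [7]. For the class (2) it is known to be redundant.

**Theorem KX** (see Kim and Xu [8]; also [3] and [7, Lemma 6]). *If $T$ satisfies (2) with $\lambda<1$, then*

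$$\operatorname{Lip}(T^n)\le\frac{\lambda+\sqrt{1+(1-\lambda)(k_n-1)}}{1-\lambda}.$$

This is the closest earlier result that we know. It treats each iterate separately, and it gives nothing at $\lambda=1$, since (3) places no bound on an expansion that turns $x-y$ through a right or obtuse angle.

In this paper we decide whether (1) is redundant for Lipschitzian mappings in Schu's class. We use only the following consequence of (3): for some $K>0$,

$$\langle T^nx-T^ny,x-y\rangle\le K\|x-y\|^2,\quad n\ge1,\ x,y\in C. \tag{4}$$

The answer depends on the dimension. Call a finite family $(B_i)_{i\in I}$ of invertible real $m\times m$ matrices an *obtuse system of order $m$* if

$$\langle B_iv,B_jv\rangle\le0,\quad v\in\mathbb R^m,\ i\ne j. \tag{5}$$

Let $\nu(d)$ be the largest number of members of an obtuse system of order $m$ with $1\le m\le d$, and put $r(d)=\nu(d)-1$. Our results are as follows.

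* If $C\subset\mathbb R^d$, $\operatorname{Lip}(T)\le L$ with $L\ge1$, and (4) holds, then $\operatorname{Lip}(T^n)\le\Gamma(d,K)L^{r(d)}$ for all $n$. The exponent is optimal in every dimension (Theorem 8).
* With $a=\lfloor\log_2d\rfloor$, we have $4a-1\le r(d)\le(a+1)(a+3)$. For $d\le15$ we have $r(d)=2^{a+1}-1$ (Theorem 9). We do not determine the numerical value of $r(d)$ for $d\ge16$.
* On a compact convex subset of $\ell^2$, one can have (3) with $k_n=1$ together with $\operatorname{Lip}(T^n)=L^n$ (Theorem 10).
* If $C\subset\mathbb R^d$ is compact, $T$ is merely continuous, and (4) holds, then the iterates are uniformly equicontinuous and their Cesàro means converge (Theorem 11).

Thus, in Theorem S and in every other theorem about the class (3), condition (1) can be replaced by Lipschitz continuity of $T$ when $H$ is finite-dimensional. In infinite dimensions, (1) does not follow from Lipschitz continuity even if $C$ is compact.

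## 2. Preliminaries

Write a positive integer as $m=2^{4b+c}u$, with $u$ odd and $0\le c\le3$. Its *Radon–Hurwitz number* is $\rho(m)=8b+2^c$. Checking the four values of $c$ gives

$$2a\le\rho(2^au)\le2a+2\qquad(u\text{ odd}). \tag{6}$$

**Lemma 1** (see [9, 10] for (i) and [11, 12] for (ii)).

(i) *There are $\rho(m)$ orthogonal $m\times m$ matrices $E_i$ such that $\langle E_iv,E_jv\rangle=0$ for all $v$ and all $i\ne j$.*

(ii) *If every nontrivial real linear combination of $q$ real $m\times m$ matrices is invertible, then $q\le\rho(m)$.*

**Lemma 2** (see [13]). *A family of nonzero vectors in $\mathbb R^m$ with pairwise nonpositive inner products has at most $2m$ members.*

In particular, $2\le\nu(d)\le2d$. The function $\nu$ is nondecreasing by definition.

**Lemma 3** (Rademacher; see [14]). *A Lipschitzian mapping $F$ from an open convex subset of $\mathbb R^d$ into $\mathbb R^d$ is differentiable almost everywhere, and $\operatorname{Lip}(F)=\operatorname{ess\,sup}\|DF\|$.*

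Rescaled derivatives of iterates need not converge to invertible matrices, so we shall take limits of their joint graphs. The next three lemmas show how to recover an obtuse system from such a limit.

Let $I$ be a finite set, and give $(\mathbb R^d)^I$ the Euclidean norm. For a linear subspace $X\subset(\mathbb R^d)^I$ and $j\in I$, put

$$X_j=\{w_j:w\in X\},\qquad X^j=\{w\in X:w_j=0\},\qquad [X]=\sum_{j\in I}X_j\subset\mathbb R^d.$$

We call $X$ *obtuse* if $\langle w_i,w_j\rangle\le0$ for all $w\in X$ and $i\ne j$. We call it *tight* if it is obtuse and $\dim X=\dim[X]$. The orthogonal projection onto a subspace $U$ is denoted by $P_U$.

**Lemma 4.** *Let $V$ be obtuse and $j\in I$. Then:*

(i) $[V^j]\perp V_j$;

(ii) $\dim V\le\dim[V]$;

(iii) *if $V$ is tight, then $V^j$ is tight and $[V]=V_j\oplus[V^j]$.*

*Proof.* Let $w\in V^j$, $w'\in V$, and $i\ne j$. Then $\langle w_i+sw_i',sw_j'\rangle\le0$ for all real $s$, so $\langle w_i,w_j'\rangle=0$. This proves (i).

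We prove (ii) by induction on $|I|$, the case $|I|=1$ being trivial. Regard $V^j$ as an obtuse subspace indexed by $I\setminus\{j\}$. The induction hypothesis and (i) give

$$\dim V=\dim V_j+\dim V^j\le\dim V_j+\dim[V^j]\le\dim[V].$$

If $V$ is tight, both inequalities are equalities, which proves (iii). ∎

By (ii), every $d$-dimensional obtuse subspace of $(\mathbb R^d)^I$ is tight.

**Lemma 5.** *Let $V$ be obtuse and $j\in I$.*

(i) *If $X\subset V$ is tight, then $X_j=[X]\cap V_j$.*

(ii) *There is a constant $\gamma$, depending only on $V$ and $j$, with the following property. For every tight $X\subset V$ and every $u\in X_j$, some $w\in X$ satisfies $w_j=u$ and $\|w\|\le\gamma\|u\|$.*

*Proof.* By Lemma 4, $[X]=X_j\oplus[X^j]$, where $X_j\subset V_j$ and $[X^j]\subset[V^j]\perp V_j$. This gives (i), and also

$$P_{X_j}=P_{V_j}P_{[X]}. \tag{7}$$

Fix $q$, and let a sequence of $q$-dimensional tight subspaces $X(l)\subset V$ converge to $X$ in the Grassmannian. Any cluster point $F$ of $[X(l)]$ has dimension $q$ and contains $[X]$. By Lemma 4(ii), $[X]=F$. Hence the $q$-dimensional tight subspaces of $V$ form a compact set, on which $X\mapsto[X]$ is continuous.

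By (7), $\dim X_j$ is locally constant on this set. The linear operator $w\mapsto(P_Xw)_j$ therefore depends continuously on $X$ and has locally constant rank. Its Moore–Penrose inverse is then continuous in $X$, hence bounded. This inverse takes values in $X$ and is a right inverse on $X_j$. Since there are only finitely many values of $q$, (ii) follows. ∎

**Lemma 6.** *Let $V\subset(\mathbb R^d)^I$ be tight. Suppose that some index $*\in I$ satisfies*

$$V_*\ne\{0\},\qquad V^j\subset V^*\quad\text{for all }j\in I. \tag{8}$$

*Then $|I|\le\nu(d)$.*

*Proof.* Put $U=V_*$. Since $[V^j]\subset[V^*]$, taking orthogonal complements in $[V]$ gives $U\subset V_j$. For $u\in U$, choose $w\in V$ with $w_*=u$, and define

$$B_ju=P_Uw_j.$$

This does not depend on the choice of $w$, because $[V^*]\perp U$. Each $B_j:U\to U$ is linear, and it is onto because $U\subset V_j$. Thus it is invertible.

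Fix $u$ and $i\ne j$. The vector $w_i-P_Uw_i$ lies in $V_i$ and is orthogonal to $U$, so it belongs to $[V^*]\cap V_i$. By Lemma 5(i), applied to the tight subspace $V^*$, it is the $i$th coordinate of an element of $V^*$. Subtracting that element from $w$, we may assume that $w_i\in U$. Then

$$\langle B_iu,B_ju\rangle=\langle w_i,P_Uw_j\rangle=\langle w_i,w_j\rangle\le0.$$

So $(B_j)_{j\in I}$ is an obtuse system of order $\dim U\le d$. ∎

Conversely, every obtuse system is realized along an orbit of a smooth mapping. The construction uses the familiar device of a logarithmic cutoff.

**Lemma 7.** *Let $B_0,\dots,B_p$, $p\ge1$, be an obtuse system of order $m\le d$. There is $c>0$, with $c=1$ if all $B_j$ are orthogonal, such that the following holds. For every $L\ge1$ there is a $C^\infty$ mapping $T$ of $\mathbb R^d$ into its closed unit ball which satisfies (4) with $K=1/2$ and*

$$\operatorname{Lip}(T)\le L,\qquad \operatorname{Lip}(T^n)\ge cL^n\quad(1\le n\le p).$$

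*Proof.* For $0\le j<p$, let $A_j=B_{j+1}B_j^{-1}/\|B_{j+1}B_j^{-1}\|$, extended by zero on the orthogonal complement of $\mathbb R^m$ in $\mathbb R^d$. On $\mathbb R^m$, the product $A_j\cdots A_i$ is a positive multiple of $B_{j+1}B_i^{-1}$. It is therefore nonzero, and (5) gives

$$\langle A_j\cdots A_iv,v\rangle\le0,\quad v\in\mathbb R^d,\ 0\le i\le j<p. \tag{9}$$

Put $c=\min_{1\le n\le p}\|A_{n-1}\cdots A_0\|$.

Let $\tau_j=4^{-j-1}$. Choose a smooth function $g:\mathbb R\to\mathbb R$ with $0\le g'\le1/2$ and $g'=0$ outside $[\tau_p,\tau_0]$, such that $g=\tau_{j+1}$ near $\tau_j$ for $0\le j\le p$. This is possible because the required mean slope between consecutive points $\tau_j$ is $1/4$. Fix a unit vector $e$, and put

$$z_j=\tau_je,\qquad T_0x=g(\langle x,e\rangle)e.$$

Take $\delta\in(0,1/4)$ so small that the open balls $D_j$ with center $z_j$ and radius $\delta$, $0\le j\le p$, are disjoint and $T_0=z_{j+1}$ on $D_j$.

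Let $\varepsilon=1/(2pL^p)$. The derivative $g'$ vanishes wherever $g$ takes one of the values $\tau_0,\dots,\tau_p$. By compactness, there is $\eta\in(0,\delta/L)$ such that

$$|g(t)-\tau_j|\le\eta\ \text{ for some } j\in\{0,\dots,p\}\quad\Longrightarrow\quad g'(t)\le\varepsilon. \tag{10}$$

Since $\int_0^\eta ds/s=\infty$, there is a smooth $\varphi:[0,\infty)\to[0,1]$ which equals $1$ near $0$, vanishes on $[\eta,\infty)$, and satisfies $-\varepsilon\le s\varphi'(s)\le0$. Define

$$Tx=T_0x+L\sum_{j=0}^{p-1}\varphi(\|x-z_j\|)A_j(x-z_j).$$

Then $T$ is smooth and maps $\mathbb R^d$ into the unit ball. It maps $D_j$ into $D_{j+1}$ for $j<p$, and it is constant on $D_p$. Outside these balls, $\|DT\|\le1/2$. For $x\in D_j$, $j<p$, and $s=\|x-z_j\|$,

$$DT(x)=LA_j\big(\varphi(s)\,\mathrm{Id}+R\big), \tag{11}$$

where $R$ is $s\varphi'(s)$ times an orthogonal projection. Thus $\|R\|\le\varepsilon$ and $\|\varphi(s)\mathrm{Id}+R\|\le1$. It follows that $\operatorname{Lip}(T)\le L$. Moreover, $DT^n(z_0)=L^nA_{n-1}\cdots A_0$ for $n\le p$, which gives the lower bound.

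It remains to show that $\langle DT^n(x)v,v\rangle\le\|v\|^2/2$ for all $n,x,v$, since (4) then follows by integration along segments. If none of $x,Tx,\dots,T^{n-1}x$ lies in a ball $D_j$, then $\|DT^n(x)\|\le1/2$. Otherwise, let $l<n$ be the first index for which $T^lx$ lies in one of the balls, say $D_i$. If $n-l>p-i$, the orbit reaches $D_p$ before time $n$, and $DT^n(x)=0$. So assume that $n-l\le p-i$. There are two cases.

(i) Suppose $l\ge1$. If $\|T^lx-z_i\|>\eta$, then $DT(T^lx)=0$. Otherwise (10) gives $\|DT(T^{l-1}x)\|\le\varepsilon$. In either event, $\|DT^n(x)\|\le\varepsilon L^p\le1/2$.

(ii) Suppose $l=0$. Then $DT^n(x)$ is a product of $n\le p$ factors of the form (11). Removing the terms $R$ one at a time, we see that it differs from a nonnegative multiple of $A_{i+n-1}\cdots A_i$ by a matrix of norm at most $p\varepsilon L^p=1/2$. The required inequality follows from (9). ∎

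## 3. Main Results

**Theorem 8.** *Let $d\ge1$.*

(a) *For every $K>0$ there is a constant $\Gamma(d,K)$ with the following property. If $C\subset\mathbb R^d$ is convex, $L\ge1$, and $T:C\to C$ satisfies $\operatorname{Lip}(T)\le L$ and (4), then*

$$\operatorname{Lip}(T^n)\le\Gamma(d,K)\,L^{r(d)},\quad n\ge1. \tag{12}$$

*In particular, every Lipschitzian asymptotically pseudocontractive self-mapping of $C$ is uniformly Lipschitzian.*

(b) *There is $c_d>0$ such that, for every $L\ge1$, some smooth self-mapping $T$ of the closed unit ball of $\mathbb R^d$ satisfies $\operatorname{Lip}(T)\le L$, condition (3) with $k_n=1$, and*

$$\sup_n\operatorname{Lip}(T^n)\ge c_dL^{r(d)}.$$

*Proof.* Part (b) is Lemma 7, applied to an obtuse system with $\nu(d)$ members. We prove (a) in five steps.

*Step 1. Reduction to matrices.* We may work in the affine hull of $C$, since $r$ is nondecreasing and $L\ge1$. So assume that $C$ has nonempty interior. Let $x$ be an interior point at which $T,\dots,T^n$ are all differentiable, and put $J_0=\mathrm{Id}$ and $J_j=DT^j(x)$.

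Apply the two hypotheses on $T$ to the points $T^i(x+hv)$ and $T^ix$, divide by $h$ or $h^2$, and let $h\downarrow0$. For all $v\in\mathbb R^d$ we obtain

$$\|J_{i+1}v\|\le L\|J_iv\|,\qquad\langle J_iv,J_jv\rangle\le K\|J_iv\|^2\qquad(0\le i<j\le n). \tag{13}$$

No differentiability of $T$ at $T^ix$ is needed here. By Lemma 3, it suffices to show that (13) and $J_0=\mathrm{Id}$ imply $\|J_n\|\le\Gamma(d,K)L^r$, where $r=r(d)\ge1$.

*Step 2. Limits of joint graphs.* Suppose that no such constant exists. Then there is a sequence of data $(L,n,J_0,\dots,J_n)$ satisfying (13), with $d$ and $K$ fixed, such that $M=\|J_n\|$ satisfies $M/L^r\to\infty$. We suppress the index of this sequence. All limits below refer to it, and we pass to subsequences finitely many times. Put $\omega=(M/L^r)^{1/(r+1)}$. Then

$$\omega\to\infty,\qquad(\omega L)^r/M\to0. \tag{14}$$

For $i=0,\dots,r$, we shall choose times $0=n_0<n_1<\dots<n_i<n$ and scales $t_0=1,t_1,\dots,t_i$, depending on the suppressed index, such that

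$$\omega t_{l-1}\le t_l\le\omega Lt_{l-1}\qquad(1\le l\le i). \tag{15}$$

Given such a choice, define

$$G_i(v)=\Big(\frac{J_{n_0}v}{t_0},\dots,\frac{J_{n_i}v}{t_i},\frac{J_nv}{M}\Big),$$

with coordinates indexed by $\{0,\dots,i,*\}$. The first coordinate is $v$, so $G_i(\mathbb R^d)$ has dimension $d$. Along a subsequence it converges in the Grassmannian to a $d$-dimensional subspace $V(i)$. Every element of $V(i)$ is a limit of vectors $G_i(v)$, and every cluster point of such vectors lies in $V(i)$.

Put $t_*=M$, and regard $*$ as the last index. For $w=G_i(v)$ and $l<l'$, (13) gives

$$\langle w_l,w_{l'}\rangle\le K\frac{t_l}{t_{l'}}\|w_l\|^2.$$

By (14) and (15), $t_l/t_{l'}\to0$. Hence $V(i)$ is obtuse, and therefore tight.

We claim that the choices can be made so that $V(i)$ satisfies (8). For $i=0$ this holds because $V(0)$ is the graph of a limit of the matrices $J_n/M$, and that limit has norm $1$.

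*Step 3. Choice of the next time and scale.* Let $i<r$, and suppose that $V=V(i)$ satisfies (8). Let $\gamma$ be the constant of Lemma 5(ii) for $V$ and the index $*$. Consider the compact set

$$\Sigma=\{v\in\mathbb R^d:\ \|J_nv\|=M,\ \|G_i(v)\|\le\gamma+1\}.$$

Since $V$ is tight and $V_*\ne\{0\}$, some $w\in V$ has $\|w_*\|=1$ and $\|w\|\le\gamma$. Approximating $w$ by vectors $G_i(v)$, and rescaling $v$ by factors tending to $1$, we see that $\Sigma$ is eventually nonempty. Define

$$s(j)=\min_{v\in\Sigma}\|J_jv\|,\qquad n_i\le j\le n.$$

By (13), $s(j+1)\le Ls(j)$. By (14) and (15), eventually

$$s(n_i)\le(\gamma+1)t_i<\omega t_i,\qquad s(n)=M>\omega Lt_i.$$

Let $n_{i+1}$ be the first $j>n_i$ with $s(j)\ge\omega t_i$, and put

$$t_{i+1}=s(n_{i+1})=\min_{v\in\Sigma}\|J_{n_{i+1}}v\|. \tag{16}$$

Then $\omega t_i\le t_{i+1}\le\omega Lt_i<M$. Thus $n_{i+1}<n$, and (15) holds for $l=i+1$.

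*Step 4. The subspace $W=V(i+1)$ satisfies (8).* If $v$ is a minimizer in (16), then $\|G_{i+1}(v)\|\le\gamma+2$, and the last coordinate of $G_{i+1}(v)$ is a unit vector. Taking a cluster point gives $W_*\ne\{0\}$.

Deleting coordinate $i+1$ maps $W$ into $V$. Since $V$ satisfies (8), it follows that $W^l\subset W^*$ for $0\le l\le i$.

It remains to show that $W^{i+1}\subset W^*$. By Lemma 4(iii), $W^{i+1}$ is tight. Deleting its zero coordinate changes neither its dimension nor the span of its coordinates, and so produces a tight subspace $X\subset V$.

Suppose that $X_*\ne\{0\}$. By the choice of $\gamma$, some $w\in X$ has $\|w_*\|=1$ and $\|w\|\le\gamma$. The corresponding element of $W^{i+1}$ is a limit of vectors $G_{i+1}(v)$. For these $v$,

$$G_i(v)\to w,\qquad\|J_{n_{i+1}}v\|/t_{i+1}\to0.$$

After rescaling by factors tending to $1$, we have $\|J_nv\|=M$, and then $v\in\Sigma$ eventually. This contradicts (16). Hence $X_*=\{0\}$, and the claim of Step 2 follows by induction.

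*Step 5. Conclusion.* The tight subspace $V(r)$ satisfies (8), and its index set has $r+2=\nu(d)+1$ elements. This contradicts Lemma 6 and proves (12). ∎

We now estimate the exponent. Lemma 2 alone gives $r(d)\le2d-1$. The theorem of Adams, in the form of Lemma 1(ii), reduces this to a polylogarithmic bound.

**Theorem 9.** *Let $d\ge1$ and $a=\lfloor\log_2d\rfloor$. Then*

$$4a-1\le2\rho(2^a)-1\le r(d)\le(a+1)(a+3). \tag{17}$$

*For $d\le15$ we have $r(d)=2\rho(2^a)-1=2^{a+1}-1$. Moreover, $r(d)=2d-1$ if and only if $d\in\{1,2,4,8\}$.*

*Proof.* The matrices $\pm E_i$ of Lemma 1(i), with $m=2^a$, form an obtuse system. Together with (6), this gives the lower bounds in (17).

For the upper bound, let $(B_i)_{i\in I}$ be an obtuse system of order $m\ge2$ with $N$ members. In Steps 1–4 we show that

$$N\le\max\big\{2\rho(m),\ \rho(m)+1+\nu(\lfloor m/2\rfloor)\big\}. \tag{18}$$

*Step 1. Circuits.* For $c\in\mathbb R^I$, write $B(c)=\sum c_iB_i$, and let $c^+$ and $c^-$ be the positive and negative parts of $c$. We use the standard argument for obtuse sets of vectors, familiar from root systems. If $B(c)v=0$, then (5) gives

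$$\|B(c^+)v\|^2=\langle B(c^+)v,B(c^-)v\rangle\le0.$$

Therefore

$$B(c)v=0\quad\Longrightarrow\quad B(c^+)v=B(c^-)v=0. \tag{19}$$

Call $S\subset I$ *dependent* if $B(c)$ is singular for some nonzero $c$ supported in $S$. Call a minimal dependent set a *circuit*. By Lemma 1(ii), a set that is not dependent has at most $\rho(m)$ elements. Thus every circuit satisfies $2\le|S|\le\rho(m)+1$.

By (19) and minimality, for each circuit $S$ we can fix a vector $c_S$, positive on $S$ and zero elsewhere, such that $Z_S=\ker B(c_S)\ne\{0\}$.

*Step 2. Every circuit satisfies $N-|S|\le\nu(\dim Z_S)$.* Let $j\notin S$ and $Q=B_j^{\top}B(c_S)$. By (5), $Q+Q^{\top}$ is negative semidefinite. If $v\in Z_S$, then $Qv=0$. Hence $\langle(Q+Q^{\top})v,v\rangle=0$, which forces $(Q+Q^{\top})v=0$, and so $Q^{\top}v=0$.

This means that $B_j$ maps $Z_S$ into $Z_S'=\ker B(c_S)^{\top}$. The two spaces have the same dimension, and neither depends on $j$. After identifying them by a linear isometry, the restrictions $B_j|_{Z_S}$, $j\notin S$, form an obtuse system of order $\dim Z_S$.

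*Step 3. If distinct circuits $S$ and $S'$ intersect, then $Z_S\cap Z_{S'}=\{0\}$.* Choose $i\in S\cap S'$, and put

$$c=\frac{c_S}{(c_S)_i}-\frac{c_{S'}}{(c_{S'})_i}.$$

Then $c\ne0$, the vector $c^+$ is supported in $S\setminus\{i\}$, and $c^-$ is supported in $S'\setminus\{i\}$. A nonzero $v\in Z_S\cap Z_{S'}$ would satisfy $B(c)v=0$. By (19), one of $S\setminus\{i\}$ and $S'\setminus\{i\}$ would then be dependent, contrary to minimality.

*Step 4. Proof of (18).* If some circuit has $\dim Z_S\le m/2$, then Steps 1 and 2 give $N\le\rho(m)+1+\nu(\lfloor m/2\rfloor)$.

Otherwise, any two of the spaces $Z_S$ have a nonzero common vector, so the circuits are pairwise disjoint by Step 3. Delete one element from each circuit. The remaining set has at least $N/2$ elements and is not dependent. Hence $N\le2\rho(m)$.

*Step 5. Consequences of (18).* Put $f(a)=\nu(2^{a+1}-1)$. Then $f(0)=2$. By (6) and (18),

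$$f(a)\le\max\{4a+4,\ 2a+3+f(a-1)\},\qquad a\ge1.$$

Induction gives $f(a)\le(a+2)^2$, which is the upper bound in (17).

For $m=1,2,4,8$ we have $\rho(m)=m$, so $\nu(m)=2m$ by Lemma 2 and the lower bound. Now (18) gives, successively, $N\le4$ for $m=3$, $N\le7$ for $5\le m\le7$, and $N\le13$ for $9\le m\le15$. Thus $\nu(d)=2^{a+1}$ for $d\le15$.

Finally, suppose that $d\ge2$ and $\nu(d)=2d$. By Lemma 2, an extremal system has order exactly $d$. Since $\nu(\lfloor d/2\rfloor)\le d$, (18) gives $\rho(d)\ge d-1$. By (6) this fails for $d\ge10$, and direct inspection leaves only $d=2,4,8$. ∎

Since obtuse systems can be arbitrarily large, the trivial estimate $\operatorname{Lip}(T^n)\le L^n$ cannot be improved in Hilbert space.

**Theorem 10.** *There is a compact convex set $C\subset\ell^2$ with the following property. For every $L\ge1$ there is $T:C\to C$ such that, for all $n\ge1$ and $x,y\in C$,*

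$$\langle T^nx-T^ny,x-y\rangle\le\tfrac12\|x-y\|^2,\qquad\operatorname{Lip}(T^n)=L^n.$$

*Proof.* Identify $\ell^2$ with the Hilbert sum of the spaces $\mathbb R^{2^p}$, $p\ge1$. Let $C$ be the product of their closed balls $C_p$ with center $0$ and radius $2^{-p}$. This set is compact and convex.

Since $\rho(2^p)\ge p+1$, Lemma 1(i) provides an obtuse system of $p+1$ orthogonal matrices of order $2^p$. Apply Lemma 7, and conjugate the resulting mapping by the dilation with ratio $2^{-p}$. We obtain $T_p:C_p\to C_p$ satisfying (4) with $K=1/2$, such that $\operatorname{Lip}(T_p^n)\le L^n$ for all $n$, with equality for $n\le p$.

Define $T(x_p)_{p\ge1}=(T_px_p)_{p\ge1}$. Summing over $p$ gives the first assertion. The second follows from $\operatorname{Lip}(T^n)=\sup_p\operatorname{Lip}(T_p^n)$. ∎

In finite dimensions, a qualitative form of Theorem 8(a) holds without any Lipschitz assumption, and its proof is elementary. It yields analogues of the theorems of Baillon [15] and Opial [16] on nonexpansive mappings.

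**Theorem 11.** *Let $C\subset\mathbb R^d$ be compact, and let $T:C\to C$ be continuous and satisfy (4). Then:*

(a) *the iterates $T^n$ are uniformly equicontinuous;*

(b) *the means $\frac1n\sum_{j=0}^{n-1}T^jx$ converge uniformly on $C$;*

(c) *if $T^{n+1}x-T^nx\to0$, then $T^nx$ converges to a fixed point of $T$.*

*Proof.* By Lemma 2 and compactness of the sphere, there is $\Lambda>1$ such that no $2d+1$ unit vectors in $\mathbb R^d$ have all pairwise inner products at most $K/\Lambda$. Let $\mu$ be the modulus of continuity of $T$, and put $\psi(t)=\max\{t,\mu(\Lambda t)\}$.

Fix $x\ne y$, and write $\Delta_n=T^nx-T^ny$. Put $n_0=0$, and let $n_{i+1}$ be the first $n>n_i$ with $\|\Delta_n\|\ge\Lambda\|\Delta_{n_i}\|$, if there is one. Then $\|\Delta_{n_{i+1}}\|\le\psi(\|\Delta_{n_i}\|)$.

By (4), the normalized vectors $\Delta_{n_i}$ have pairwise inner products at most $K/\Lambda$. There are therefore at most $2d$ indices $n_i$, and

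$$\sup_n\|\Delta_n\|\le\Lambda\,\psi^{\circ(2d-1)}(\|x-y\|),$$

where the exponent denotes composition. This proves (a).

By (a) and the Arzelà–Ascoli theorem, each coordinate function on $C$ has a relatively compact orbit, in the uniform norm, under the linear contraction $h\mapsto h\circ T$. For a linear contraction on a Banach space, the Cesàro means of a relatively compact orbit converge in norm [17, Section 2.1]. This gives (b).

In (c), let $T^{m_l}x\to z$ along a subsequence. Then $Tz=z$ by continuity. By (a), $\sup_j\|T^j(T^{m_l}x)-z\|\to0$, so the whole sequence converges to $z$. ∎

*Remark 12.* Theorem 8(a) does not extend to mappings in the intermediate sense, even when $d=1$. Choose a Lipschitzian $T:[0,1]\to[0,1]$ with $0\le Tx\le x/2$ and $T(x/4)=T(x)/4$, such that $T(1/2)=1/8$ and $T'(1/2)=2$. Then $|T^nx-T^ny|\le2^{-n}$, so (2) holds with $\lambda=0$, $k_n=1$, and the additive error $e_n=4^{-n}$. However, $(T^n)'(1/2)=2^n$. Thus, for the classes studied in [6, 7], condition (1) does not follow from Lipschitz continuity.

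*Remark 13.* The constant $\Gamma(d,K)$ is obtained by compactness and is not explicit. We do not know whether the lower bound $2\rho(2^a)-1$ in (17) equals $r(d)$ for all $d\ge16$. By Theorem 8, this is precisely the question whether an obtuse system of order at most $d$ can have more members than the largest Hurwitz–Radon system $\{\pm E_i\}$ of order at most $d$.
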